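\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\nrm}[1]{\| #1 \|_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Code}{\mathcal{C}}

\title{Beating the Johnson-Lindenstrauss bound\\ in a fixed normed space at high accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Call a normed space \emph{$(n,\eps)$-universal} if every $n$-point Euclidean set can be mapped into it with all distances preserved up to a factor $1\pm\eps$. For $n^{-1/2}\le\eps\le\eps_0$, where $\eps_0$ is an absolute constant, the smallest universal \emph{Euclidean} space is known to have dimension $\Theta(\eps^{-2}\lg(2+\eps^2n))$. We show that other norms can do better. For any fixed $\gamma>0$ and $n^{-1/2}\le\eps\le n^{-1/3-\gamma}$, the smallest universal normed space has dimension
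$$
\Theta\left(\frac{\eps^{-2}\lg(2+\eps^2n)}{\lg(1/\eps)}\right).
$$
In this range $O(\eps^{-2})$ dimensions therefore suffice, and the factor $\lg n$ of the Johnson-Lindenstrauss lemma disappears. The same formula is tight for all $n^{-1/2}\le\eps\le\eps_0$ if only sets of aspect ratio at most $3/2$ must be embedded.

Our embeddings are nonlinear. We also prove that for $n^{-0.4999}\le\eps\le\eps_0$, linear maps need $\Omega(\eps^{-2}\lg n)$ dimensions in every normed space.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) lemma \cite{JL84} provides a single low-dimensional space that contains an accurate copy of every Euclidean data set of a given size. Formally, say that a normed space $Y$ is \emph{$(n,\eps)$-universal} if for every $d$ and every $n$-point set $X\subset\R^d$ there is a map $f:X\to Y$ with
\begin{equation}
\forall x,y\in X,\quad (1-\eps)\nrm{x-y}\le\|f(x)-f(y)\|_Y\le(1+\eps)\nrm{x-y}. \label{eqn:guarantee}
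\end{equation}
The map may depend on $X$, but the norm may not. The JL lemma says that $\ell_2^m$ is universal for some $m=O(\eps^{-2}\lg n)$. For Euclidean $Y$ the best dimension is now known. Throughout, $\eps_0>0$ is a small absolute constant and
$$
M=M(n,\eps):=\eps^{-2}\lg(2+\eps^2n).
$$

\begin{theorem}[\cite{JL84,LN17,AK17,Jain26}]\label{thm:euclid}
For $n\ge2$ and $0<\eps<1/2$, the space $\ell_2^m$ is $(n,\eps)$-universal for some $m=O(M)$. If $n^{-1/2}\le\eps\le\eps_0$, then $m=\Omega(M)$ is necessary.
\end{theorem}

The lower bound of Larsen and Nelson \cite{LN17} has two stages. They first round the embedded points to a net, which costs $\lg(1/\eps)$ bits per coordinate and gives a bound that is too small by this factor. They then use the inner product of the target to bring the cost down to $O(1)$ bits per coordinate. The first stage works in any normed space, and Chiclana and Iwen \cite{CI25} obtained in this way the lower bound $\Omega(\eps^{-2}\lg(\eps^2n)/\lg(1/\eps))$ for arbitrary $Y$. The second stage has no evident analogue. This leaves a basic question about the optimality of the JL lemma: is Euclidean space the best host for Euclidean data?

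\paragraph{Our Contribution}
We show that it is not. When $\eps$ is a small enough power of $n$, a suitable norm makes use of all $\lg(1/\eps)$ bits of each coordinate, and the simple rounding bound is the truth.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1/6]$. For $n\ge2$ and $n^{-1/2}\le\eps\le n^{-1/3-\gamma}$, the least dimension of an $(n,\eps)$-universal normed space is
$$
\Theta\left(\frac{\eps^{-2}\lg(2+\eps^2n)}{\lg(1/\eps)}\right),
$$
where the constant in the upper bound depends only on $\gamma$.
\end{theorem}

Throughout this range the saving over Theorem~\ref{thm:euclid} is a factor $\Theta(\lg n)$. For instance, one normed space of dimension $O(n/\lg n)$ holds every $n$-point Euclidean set with error $1/\sqrt n$, whereas $\ell_2^m$ needs $m=\Omega(n)$. Nothing is assumed about the point sets. For larger $\eps$ we obtain the same bound under a restriction on the \emph{aspect ratio}, which is the largest distance divided by the smallest.

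\begin{theorem}\label{thm:aspect}
For $n^{-1/2}\le\eps\le\eps_0$, the least dimension of a normed space into which every $n$-point Euclidean set of aspect ratio at most $3/2$ embeds with guarantee \eqref{eqn:guarantee} is $\Theta(M/\lg(1/\eps))$.
\end{theorem}

The work \cite{LN17} was motivated by the possibility that nonlinear maps improve on the JL lemma, and it excluded this for Euclidean targets. Our last result shows that changing the norm does not help linear maps either.

\begin{theorem}\label{thm:linear}
There is a constant $c>0$ such that the following holds for $n^{-0.4999}\le\eps\le\eps_0$. For every normed space $Y$ with $\dim Y\le c\,\eps^{-2}\lg n$, there is an $n$-point Euclidean set on which no linear map into $Y$ satisfies \eqref{eqn:guarantee}.
\end{theorem}

Thus for $n^{-0.4999}\le\eps\le n^{-1/3-\gamma}$, the optimal dimension is $\Theta(\eps^{-2}\lg n)$ if the map must be linear or the target must be Euclidean. It drops to $\Theta(\eps^{-2})$ when both restrictions are lifted.

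We do not settle the case of unrestricted point sets with $\eps\ge n^{-1/3}$. We expect that the exponent $1/3$ reflects only our method.

\begin{conjecture}
For every fixed $a>0$, the bound of Theorem~\ref{thm:main} holds whenever $n^{-1/2}\le\eps\le n^{-a}$.
\end{conjecture}

\subsection{Prior Work}
The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:aspect} are not new in substance. They come from the rounding argument of \cite{LN17,CI25}, which we repeat in the form that we need. Our contribution to these theorems is the upper bounds. To our knowledge, no fixed normed space was previously known to beat $\ell_2^m$ by more than a constant factor.

Theorem~\ref{thm:linear} was known for Euclidean $Y$ \cite{LN16,LN17}, and we follow \cite{LN16} in taking a union bound over a net of linear maps. Johnson and Naor \cite{JN10} studied a different question, in which the data itself is non-Euclidean.

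Alon and Klartag \cite{AK17} determined how many bits are needed to store approximate inner products, and Lemma~\ref{lem:labels} below is a form of their upper bound. Such a data structure may use an arbitrary decoder. Our difficulty is that the decoder has to be a convex function of $f(x)-f(y)$. The construction uses several known devices: random landmarks \cite{TZ05}, principal components followed by a random projection (see e.g.\ \cite{BT16}), padded partitions \cite{Bartal96,CKR04}, shifted grids \cite{Chan98}, and CountSketch \cite{CCF04}.

\section{Preliminaries on Labels, Codes and Convexity}

We write $a=b\pm c$ for $|a-b|\le c$. It suffices to construct seminorms, since one can pass to the quotient by the null space. We use three standard facts.
\begin{itemize}
\item The unit ball of an $m$-dimensional normed space has an $\eps$-net of size at most $(1+2/\eps)^m$.
\item Let $G$ be a \emph{Gaussian matrix} with $k$ rows, meaning that its entries are independent $N(0,1/k)$. For $0<\eta<1$ and fixed $u,v$, we have $\ip{Gu,Gv}=\ip{u,v}\pm\eta\nrm u\nrm v$ except with probability $O(e^{-\Omega(\eta^2k)})$.
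\item For any $\tau>0$, every $n$-point metric space has a random partition into clusters of diameter at most $\tau$ that splits any given ball of radius $t$ with probability $O(t\lg n/\tau)$ \cite{Bartal96,CKR04}.
\end{itemize}
Note also that for $\eps\le1/2$ we have $\lg n\le3\lg(1/\eps)\lg(2+\eps^2n)$, so
\begin{equation}
M\ge\frac{\eps^{-2}\lg n}{3\lg(1/\eps)}. \label{eqn:Mlarge}
\end{equation}

\begin{lemma}\label{lem:labels}
For $n\ge2$ and $0<\eps<1/2$, there are $b=O(M)$ and a function $\mathrm{dec}:\{0,1\}^b\times\{0,1\}^b\to\R$ with the following property. Any vectors $x_1,\dots,x_n$ of norm at most $2$ can be given labels $\ell_1,\dots,\ell_n$ such that $\mathrm{dec}(\ell_i,\ell_j)=\ip{x_i,x_j}\pm\eps$ for all $i,j$.
\end{lemma}

\begin{proof}
It is enough to achieve error $O(\eps)$. Applying Theorem~\ref{thm:euclid} to the $x_i$ and $0$, we may assume that the $x_i$ lie in $\R^t$ with $M\le t=O(M)$ and have norm at most $3$.

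Fix $x$ of norm at most $3$ and $y_1,\dots,y_n$ of norm at most $8$. Let $g\sim N(0,I/t)$ and $K=\{w:\forall j,\ |\ip{w,y_j}|\le C\eps\}$. For a large constant $C$, the vector $g$ violates each constraint with probability at most $1/(4+2\eps^2n)$. By \v{S}id\'ak's inequality \cite{Sidak67}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\Pr(g\in K)\ge e^{-t}$. Since $K$ is symmetric, $\Pr(g\in x+K)\ge e^{-t\nrm x^2/2}\Pr(g\in K)\ge e^{-5.5t}$. Also $\Pr(\nrm g>8)\le e^{-24t}$. So with probability at least $e^{-6t}$, we have both $\nrm g\le8$ and $g\in x+K$.

Take a union bound over all $(x,y_1,\dots,y_n)$ from $\eps$-nets. It shows that $e^{6t}\cdot O(tn\lg(1/\eps))=2^{O(t)}$ samples of $g$ yield a fixed set $Z$ of vectors of norm at most $8$ with this property: for all such $x,y_1,\dots,y_n$, some $z\in Z$ has $|\ip{z-x,y_j}|=O(\eps)$ for all $j$.

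Round each $x_i$ to $z_i\in Z$ in this way against $x_1,\dots,x_n$. Then round it to $z_i'\in Z$ against $z_1,\dots,z_n$. The label is $\ell_i=(z_i,z_i')$, and $\mathrm{dec}(\ell_i,\ell_j)=\ip{z_i,z_j'}$.
\end{proof}

The next lemma packs a label into a unit vector, at about $\lg(1/\tau)$ bits per coordinate.

\begin{lemma}\label{lem:code}
Let $n\ge2$ and $b\ge1$, and let $\tau>0$ be below an absolute constant. For some $m=O(b/\lg(1/\tau)+\tau^{-8}\lg n)$, there is a finite set $\Code\subset\R^m$ of unit vectors, called \emph{codewords}, each carrying a label in $\{0,1\}^b$, such that:
\begin{enumerate}
\item[(i)] If $\xi\in\R^{\Code}$ has at most four nonzero entries, then $U\xi:=\sum_c\xi_c c$ satisfies $\nrm{U\xi}\ge\tau\|\xi\|_\infty$.
\item[(ii)] Any labels $\ell_1,\dots,\ell_n$ are carried by codewords $c_1,\dots,c_n$ with $|\ip{c_i,c_j}|\le\tau^4$ for $i\ne j$.
\end{enumerate}
\end{lemma}

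\begin{proof}
For each label $\ell$, each $i\in[n]$ and each $s\in[nb+2]$, choose an independent uniform unit vector $c(\ell,i,s)$ carrying $\ell$. The squared distance from a uniform unit vector to a fixed $3$-dimensional subspace has the $\mathrm{Beta}(\frac{m-3}2,\frac32)$ distribution. So the distance is below $\tau$ with probability $O(\sqrt m\,\tau^{m-3})\le\tau^{m/2}$. We choose $m$ so that $|\Code|^4\tau^{m/2}\le1/4$. Then with probability at least $3/4$, every codeword is at distance at least $\tau$ from the span of any three others. This gives (i).

For fixed $\ell_1,\dots,\ell_n$, each value of $s$ independently makes the vectors $c(\ell_i,i,s)$ satisfy (ii) with probability at least $1/2$. Hence (ii) fails with probability at most $2^{nb}2^{-nb-2}=1/4$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $F:\R^m\to\R$ be convex with $F(0)\le0$, and let $0<\eps<1$. There is a seminorm on $\R^m$ such that $1-2\eps\le\|z\|\le1$ whenever $F(z)$ and $F(-z)$ both equal $1\pm\eps$.
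\end{lemma}

\begin{proof}
Take the gauge of the symmetric convex set $\{z:\max\{F(z),F(-z)\}\le1+\eps\}$, which contains a neighborhood of $0$. The upper bound is immediate. For $s>1$, convexity gives $F(sz)\ge sF(z)\ge s(1-\eps)$. So $sz$ is outside the set when $s>(1+\eps)/(1-\eps)$.
\end{proof}

\section{Upper Bound Proof}\label{sec:upper}

The plan is to give each point a label of $O(M)$ bits and store it in a codeword of dimension $O(M/\lg(1/\eps))$. The difference of two codewords determines both labels, and hence the distance. A norm can act as a lookup table for these distances, provided that the normalized differences are in robustly convex position. We first carry this out for sets of small aspect ratio, and then add what general sets require. In both cases we obtain error $O(\eps)$, which suffices after rescaling $\eps$.

\paragraph{First Attempt}
We prove the upper bound of Theorem~\ref{thm:aspect}. Scale and translate $X$ so that $0\in X$ and all distances lie in $[1,3/2]$. By Lemma~\ref{lem:labels}, each point can be given two labels. The \emph{fine} labels have $O(M)$ bits and determine distances up to $O(\eps)$. The \emph{coarse} labels have $O(\eps^{-1}\lg n)$ bits and determine distances up to $O(\sqrt\eps)$. We append the index of the point to its coarse label, so that the coarse labels within $X$ are distinct.

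Fix a unit vector for each possible coarse label, so that all pairwise inner products are at most $1/100$ in absolute value. This takes $O(\eps^{-1}\lg n)$ dimensions. Let $a_x$ be the vector assigned to the coarse label of $x$. Let $c_x$ be codewords for the fine labels as in Lemma~\ref{lem:code}(ii), with $\tau=\eps^{1/10}$. Put
$$
f(x)=(a_x,\ c_x/10).
$$
By \eqref{eqn:Mlarge}, the dimension is $O(M/\lg(1/\eps))$. Let $\mathcal Z$ be the set of all vectors $(f(x)-f(y))/\nrm{x-y}$ arising from \emph{all} such sets $X$, and define
$$
\|w\|:=\sup_{z\in\mathcal Z}\ \ip{z,w}/\nrm z^2.
$$
Every element of $\mathcal Z$ has seminorm at least $1$. For the upper bound, consider $\Delta=f(x)-f(y)$ and $\Delta'=f'(x')-f'(y')$, coming from two pairs at distances $t$ and $t'$ in possibly different sets. We must show that $\ip{\Delta,\Delta'}/\nrm\Delta^2\le(1+O(\eps))\,t'/t$. There are three cases.
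\begin{enumerate}
\item If $(a_x,a_y)\ne(a_{x'},a_{y'})$, the left side is at most $1.07/1.98<2/3\le t'/t$.
\item Suppose that $(a_x,a_y)=(a_{x'},a_{y'})$ but $(c_x,c_y)\ne(c_{x'},c_{y'})$. Lemma~\ref{lem:code} gives $\nrm{\Delta-\Delta'}\ge\tau/10$ and $\nrm{\Delta'}^2=\nrm\Delta^2\pm\tau^4$. So the left side is at most $1-\Omega(\eps^{1/5})$, while $t'/t\ge1-O(\sqrt\eps)$.
\item Otherwise $\Delta=\Delta'$ and $t'=t\pm O(\eps)$.
\end{enumerate}
This proves the upper bound.

The first case needs slack in the triangle inequality. If $X$ contains the midpoint of $x$ and $y$, then a functional that certifies the distance between $x$ and $y$ must also certify both halves. An unrelated codeword at the midpoint is incompatible with this.

\paragraph{Full Proof}
We now prove the upper bound of Theorem~\ref{thm:main}. We begin with a Euclidean embedding whose dimension is slightly too small, and use the codewords only to correct its error. This succeeds for every pair whose endpoints become nearly orthogonal once a suitable subspace is removed. The directions of the remaining pairs are spread out enough for their corrections to be stored in a linear sketch.

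The hypothesis implies $n\le\eps^{-3+\gamma}$, and this is all we use. We may assume that $\eps$ is small in terms of $\gamma$, since otherwise $n$ is bounded and $\ell_2^n$ will do. Set
$$
\tau=\eps^{\gamma/100},\qquad k=\lceil\tau\eps^{-2}\rceil,\qquad\eta=\eps/\tau,\qquad\delta=\eps/\tau^4,\qquad B=\eps/\tau^{11}.
$$
Constants and fixed powers of $\lg(1/\eps)$ are then smaller than $1/\tau$. A \emph{pair} means an ordered pair $(x,y)$ of distinct points of $X$, and its \emph{secant} is $v_{xy}=(x-y)/\nrm{x-y}$. The following lemma is proved in Section~\ref{sec:subspace}.

\begin{lemma}\label{lem:subspace}
There are a subspace $V\subseteq\R^d$ of dimension at most $3k$ and a set of \emph{exceptional} pairs with the following properties. Here $Q$ is the orthogonal projection onto $V^\perp$.
\begin{enumerate}
\item[(i)] If $(x,y)$ is not exceptional, then $\nrm{Qx},\nrm{Qy}\le\nrm{x-y}$ and $|\ip{Qx,Qy}|\le\tau^4\nrm{x-y}^2$.
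\item[(ii)] For $w\in V^\perp$, the sum of $\ip{v_{xy},w}^2$ over all exceptional pairs is at most $6\tau^{190}\eps^{-2}\nrm w^2$.
\end{enumerate}
\end{lemma}

Let $P=I-Q$, and write $Qx=\nrm{Qx}u_x$ with $u_x$ a unit vector. Choose a Gaussian matrix $G$ with $k$ rows such that the form $E(u,v):=\ip{u,v}-\ip{Gu,Gv}$ satisfies
\begin{equation}
|E(u,v)|\le\eta\nrm u\nrm v \label{eqn:E}
\end{equation}
whenever $u$ and $v$ are among the vectors $u_x$, the vectors $Qv_{xy}$, and the differences of two of these. This is possible because $\eta^2k\ge1/\tau$. For a secant $v$, put $e(v):=E(Qv,Qv)$. Then
\begin{equation}
\nrm{Pv}^2+\nrm{GQv}^2+e(v)=1. \label{eqn:one}
\end{equation}
In view of Lemma~\ref{lem:convex}, our task is to produce $e(v)\pm O(\eps)$ by a fixed convex function.

\paragraph{A Convex Decoder}
Apply Lemma~\ref{lem:labels} to the vectors $u_x$ and to the vectors $Gu_x$, and concatenate the two labels of each point. Let $c_x\in\Code$ be codewords for these labels as in Lemma~\ref{lem:code}(ii). For any $c,c'\in\Code$, define $\hat E(c,c')$ by subtracting the two decoded inner products and truncating to $[-\eta,\eta]$. The function $\hat E$ does not depend on $X$, and $\hat E(c_x,c_y)=E(u_x,u_y)\pm2\eps$.

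Let $\Xi$ be the set of $\xi\in[-1,1]^{\Code}$ with at most two nonzero entries. Define
$$
g(\xi):=\sum_{c,c'}\xi_c\xi_{c'}\hat E(c,c'),\qquad
D(z):=\max_{\xi\in\Xi}\Big(\delta\big(2\ip{U\xi,z}-\nrm{U\xi}^2\big)+g(\xi)\Big).
$$
The function $D$ is a maximum of affine functions, so it is convex. We claim that
\begin{align}
0\le D(z)&\le2\delta\nrm z^2 &&\text{for all } z, \label{eqn:Dall}\\
D(U\xi)&=\delta\nrm{U\xi}^2+g(\xi)\pm64\eps &&\text{for all }\xi\in\Xi. \label{eqn:Dcode}
\end{align}
Lemma~\ref{lem:code}(i) gives $g(\xi)\le4\eta\|\xi\|_\infty^2\le(\delta/2)\nrm{U\xi}^2$. This proves the upper bound in \eqref{eqn:Dall}, and taking $\xi=0$ proves the lower bound. For \eqref{eqn:Dcode}, first note that
\begin{equation}
|g(\xi')-g(\xi)|\le4\eta\|\xi'-\xi\|_1\qquad\text{for }\xi,\xi'\in\Xi. \label{eqn:glip}
\end{equation}
Let $t=\|\xi'-\xi\|_\infty$. The term indexed by $\xi'$ in the maximum defining $D(U\xi)$ exceeds $\delta\nrm{U\xi}^2+g(\xi)$ by
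$$
g(\xi')-g(\xi)-\delta\nrm{U(\xi'-\xi)}^2\le16\eta t-\delta\tau^2t^2\le\frac{64\eta^2}{\delta\tau^2}=64\eps.
$$
The excess is zero for $\xi'=\xi$, so \eqref{eqn:Dcode} follows.

\paragraph{Placing the Codewords}
We would like to store $\nrm{Qx}c_x$ at $x$. This map is not Lipschitz, so we let nearby directions share a codeword. Partition $X$ into clusters of diameter at most $\tau$ with respect to the distance $\nrm{u_x-u_y}$. Choose one member of each cluster, and let $\bar x$ be the chosen member of the cluster of $x$. Define
$$
\pi(x):=\min\Big\{1,\ \tau^{-3}\min_{y:\,\bar y\ne\bar x}\nrm{u_x-u_y}\Big\},\qquad h(x):=\pi(x)\nrm{Qx}\,c_{\bar x}.
$$
For a random padded partition, a given pair has $\pi(x)=\pi(y)=1$ except with probability $O(\tau^2\lg n)\le\tau$. Take $J=\lceil700/\gamma\rceil$, so that $n^2\tau^J<1$. We can then fix $J$ partitions such that every pair has $\pi(x)=\pi(y)=1$ in at least one of them. Let $h_1,\dots,h_J$ be the resulting maps, and put
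\begin{equation}
H_{xy}:=\max_{j\le J}D\left(\frac{h_j(x)-h_j(y)}{\nrm{x-y}}\right)-\delta\nrm{Qv_{xy}}^2. \label{eqn:H}
\end{equation}
The last term equals $\delta\nrm{Pv_{xy}}^2-\delta$, so it too is given by a convex function. Call a pair \emph{bad} if it is exceptional and $\nrm{Qv_{xy}}>\tau^6$.

\begin{lemma}\label{lem:good}
Every pair has $|H_{xy}|\le B$ and $|e(v_{xy})|\le B$. Every pair that is not bad has $H_{xy}=e(v_{xy})\pm O(\eps)$.
\end{lemma}

\begin{proof}
Write $v=v_{xy}$ and consider one of the $J$ partitions. Whether or not $x$ and $y$ share a cluster, $\nrm{\pi(x)c_{\bar x}-\pi(y)c_{\bar y}}\le2\tau^{-3}\nrm{u_x-u_y}$. Also $\min\{\nrm{Qx},\nrm{Qy}\}\cdot\nrm{u_x-u_y}\le\nrm{Qx-Qy}$. Therefore $\nrm{h(x)-h(y)}\le3\tau^{-3}\nrm{Qx-Qy}$. By \eqref{eqn:Dall} and \eqref{eqn:E}, both $|H_{xy}|$ and $|e(v)|$ are at most $B\nrm{Qv}^2$. This proves the first claim. It also proves the second when $\nrm{Qv}\le\tau^6$.

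It remains to treat a pair that is not exceptional. Write $Qv=\alpha u_x-\beta u_y$ with $\alpha=\nrm{Qx}/\nrm{x-y}$ and $\beta=\nrm{Qy}/\nrm{x-y}$. By Lemma~\ref{lem:subspace}(i), we have $\alpha,\beta\le1$ and $\alpha\beta|\ip{u_x,u_y}|\le\tau^4$. Hence $\nrm{Qv}^2=\alpha^2+\beta^2\pm2\tau^4$.

Put $\alpha'=\pi(x)\alpha$ and $\beta'=\pi(y)\beta$. With $\mathbf 1_c$ denoting a standard basis vector of $\R^{\Code}$, let
$$
\xi=\alpha\mathbf 1_{c_{\bar x}}-\beta\mathbf 1_{c_{\bar y}},\qquad\xi'=\alpha'\mathbf 1_{c_{\bar x}}-\beta'\mathbf 1_{c_{\bar y}}.
$$
The argument of $D$ in \eqref{eqn:H} is $U\xi'$, and $\nrm{U\xi'}^2=\alpha'^2+\beta'^2\pm4\tau^4$. If $\bar x\ne\bar y$, this follows from Lemma~\ref{lem:code}(ii). If $\bar x=\bar y$, it follows because $\ip{u_x,u_y}\ge1/2$, which forces $\alpha\beta\le2\tau^4$.

By \eqref{eqn:E}, replacing $u_x,u_y$ with $u_{\bar x},u_{\bar y}$ changes each value of $E$ by at most $2\tau\eta=2\eps$. So $g(\xi)=e(v)\pm O(\eps)$. Since $\delta\tau^4=\eps$, equation \eqref{eqn:Dcode} now gives
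$$
D(U\xi')-\delta\nrm{Qv}^2=e(v)+\Big[g(\xi')-g(\xi)-\delta(\alpha^2-\alpha'^2)-\delta(\beta^2-\beta'^2)\Big]\pm O(\eps).
$$
Let $s=\alpha-\alpha'$ and $t=\beta-\beta'$. By \eqref{eqn:glip}, the bracket is at most $4\eta(s+t)-\delta(s^2+t^2)\le8\eta^2/\delta\le\eps$. It is zero in a partition with $\pi(x)=\pi(y)=1$. Taking the maximum over the $J$ partitions completes the proof.
\end{proof}

The bad pairs are repaired by the next lemma, proved in Section~\ref{sec:repair}.

\begin{lemma}\label{lem:repair}
For some $m'=O(\tau\eps^{-2})$, there is a convex function $R:\R\times\R^{m'}\to\R$, independent of $X$, with the following properties. It is nondecreasing in its first argument, and $R(0,0)\le0$. For every $X$ there is a linear map $S:\R^d\to\R^{m'}$ such that all pairs satisfy
$$
R(H_{xy},Sv_{xy})=e(v_{xy})\pm O(\eps).
$$
\end{lemma}

\paragraph{Analysis}
Identify $V$ isometrically with a subspace of $\R^{3k}$. The embedding and the convex function are
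\begin{align*}
f(x)&:=\big(Px,\ GQx,\ h_1(x),\dots,h_J(x),\ Sx\big),\\
F(w,w',z_1,\dots,z_J,\theta)&:=\nrm w^2+\nrm{w'}^2+R\Big(\max_{j\le J}D(z_j)+\delta\nrm w^2-\delta,\ \theta\Big).
\end{align*}
The function $F$ does not depend on $X$. It is convex because $R$ is convex and nondecreasing in its first argument. Moreover $F(0)=R(-\delta,0)\le0$. By \eqref{eqn:one}, \eqref{eqn:H} and Lemma~\ref{lem:repair}, every ordered pair satisfies
$$
F\left(\frac{f(x)-f(y)}{\nrm{x-y}}\right)=1\pm O(\eps).
$$
Lemma~\ref{lem:convex} turns $F$ into an $(n,O(\eps))$-universal space. Its dimension is at most
$$
4k+m'+J\cdot O\left(\frac M{\lg(1/\tau)}+\tau^{-8}\lg n\right)=O\left(\frac M{\gamma^2\lg(1/\eps)}\right).
$$
This is the upper bound of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:subspace}}\label{sec:subspace}

\begin{proof}
Sample $k$ \emph{landmarks} from $X$ uniformly with replacement, and let $\rho_x$ be the distance from $x$ to a nearest landmark. The $j$th nearest neighbor of $x$ is at distance less than $\rho_x$ with probability at most $(1-j/n)^k$. These probabilities sum to at most $n/k$. Call a pair \emph{close} if $\nrm{x-y}<\max\{\rho_x,\rho_y\}$. We can thus fix the landmarks so that at most $2n^2/k$ pairs are close.

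Write $x$ as its nearest landmark plus $\rho_xo_x$, with $o_x$ a unit vector. Let $V$ be spanned by the landmarks, the top $k$ eigenvectors of $\sum_xo_xo_x^T$, and the top $k$ eigenvectors of $\sum_{\text{close}}v_{xy}v_{xy}^T$. The remaining eigenvalues of each matrix are at most its trace divided by $k$. So for $w\in V^\perp$,
\begin{equation}
\sum_x\ip{o_x,w}^2\le\frac nk\nrm w^2,\qquad\sum_{\text{close}}\ip{v_{xy},w}^2\le\frac{2n^2}{k^2}\nrm w^2. \label{eqn:frame}
\end{equation}

Call a pair \emph{correlated} if it is not close and $|\ip{Qo_x,Qo_y}|>\tau^4$. The exceptional pairs are the close pairs and the correlated pairs. Since $Qx=\rho_xQo_x$, property (i) holds.

Taking $w=Qo_x$ in \eqref{eqn:frame} shows that each $x$ is correlated with at most $\tau^{-8}n/k$ points. A correlated pair is not close, so it has $\ip{v_{xy},w}^2\le2\ip{o_x,w}^2+2\ip{o_y,w}^2$ for $w\in V^\perp$. The sum in (ii) is therefore at most $(2+4\tau^{-8})(n/k)^2\nrm w^2$. Finally, $n/k\le\eps^{-1+\gamma}/\tau=\tau^{99}/\eps$.
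\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}\label{sec:repair}

We store a hash table whose addresses are approximate directions. The entry at a bad direction switches off $H_{xy}$ and supplies the correct value instead. Looking up an address is not a convex operation, but it becomes one after adding a multiple of the squared length of the address. We then average many independent tables, which makes this added term essentially constant.

\begin{proof}
Let $\Lambda=\eps/\tau^{56}$ and $r=\lceil\tau^{-120}\rceil$. Let $T$ be the least power of two that is at least $\tau^{140}\eps^{-2}$, and let $p=\lceil C\lg(1/\eps)\rceil$ for a large constant $C$.

\medskip\noindent\emph{Addresses.}
Consider $p+1$ grids of half-open cubes in $\R^p$ with side $\sigma=\tau^{17}/(2\sqrt p)$, shifted by $i\sigma(1,\dots,1)/(p+1)$ for $i=0,\dots,p$. Keep only the cubes that meet the ball of radius $2$. The \emph{core} of a cube consists of its points at distance at least $\tau^{18}$ from its complement. A given coordinate is at distance less than $\sigma/(2p+2)$ from a wall in at most one grid, and $\sigma/(2p+2)\ge\tau^{18}$. So every point of the ball lies in the core of some cube.

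Fix a $q$-wise independent family of functions from cubes to $[T]\times\{-1,1\}$, where $q=2\lceil500/\gamma\rceil$. A seed $s$ thus gives each cube a bucket and a sign. With polynomials over a finite field, the seeds have $O(q\lg^2(1/\eps))$ bits. For $\theta\in\R^T$, let $\theta[s,A]$ be the entry of $\theta$ in the bucket of the cube $A$, multiplied by the sign of $A$. Also fix unit vectors $\omega_s$ in dimension $O(q\lg^2(1/\eps))$ such that $|\ip{\omega_s,\omega_{s'}}|\le1/2$ for $s\ne s'$.

\medskip\noindent\emph{The function.}
Define
\begin{align*}
\phi(H,a,a')&:=\max\{H-2Ba,\ Ba'-2B(1-a)\},\\
R_0(H,W,\theta,\theta')&:=\sup_{s,A,z}\Big(\Lambda\big(2\ip{\omega_s\otimes z,W}-\nrm z^2\big)+\phi\big(H,\theta[s,A],\theta'[s,A]\big)\Big),
\end{align*}
where $s$ ranges over seeds, $A$ over cubes, and $z$ over the core of $A$. Let $R$ be the average of $r$ copies of $R_0$, minus $\Lambda$. The copies share the argument $H$ and have separate arguments $(W,\theta,\theta')$. Then $R$ is convex and nondecreasing in $H$, and $R(0,0)\le0$. Since $\eps^{-2}\ge\tau^{-200}$, the number of coordinates is $m'\le r(2T+1/\tau)=O(\tau\eps^{-2})$.

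\medskip\noindent\emph{The linear map.}
We describe one copy; the $r$ copies are chosen independently. Draw a Gaussian matrix $L$ with $p$ rows and a uniform seed $s_0$. \emph{Mark} every cube $A$ that contains $Lv$ for the secant $v$ of some bad pair, and let $v_A$ be one such secant. For marked $A$, put
$$
\lambda_A:=Qv_A/\nrm{Qv_A}^2,\qquad\lambda_A':=(e(v_A)/B)\,\lambda_A.
$$
For unmarked $A$, put $\lambda_A=\lambda_A'=0$. Form $\theta(x)\in\R^T$ by adding, for every cube $A$, the number $\ip{\lambda_A,x}$ times the sign of $A$ to the bucket of $A$ under $s_0$. Form $\theta'(x)$ in the same way from the $\lambda_A'$. This copy of $S$ is the linear map
$$
x\mapsto(\omega_{s_0}\otimes Lx,\ \theta(x),\ \theta'(x)).
$$

\medskip\noindent\emph{Collisions.}
Fix $L$ and a secant $v$. We have $|\ip{\lambda_A',v}|\le|\ip{\lambda_A,v}|\le\tau^{-6}$. Each secant serves as $v_A$ for at most $p+1$ cubes, so Lemma~\ref{lem:subspace}(ii) gives
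\begin{equation}
\frac1T\sum_A\ip{\lambda_A,v}^2\le\frac{(p+1)\tau^{-24}\cdot6\tau^{190}\eps^{-2}}T\le\tau^{25}. \label{eqn:var}
\end{equation}
Let $\nu(v)$ be the largest of the errors $|\theta(v)[s_0,A]-\ip{\lambda_A,v}|$ and $|\theta'(v)[s_0,A]-\ip{\lambda_A',v}|$ over the cubes $A$ containing $Lv$. By \eqref{eqn:var}, each of these errors has second moment at most $\tau^{25}$. Thus $\E\,\nu(v)\le\sqrt{2(p+1)\tau^{25}}\le\tau^{12}$.

Next let $Z$ be any entry of $\theta(v)$ or $\theta'(v)$. It is a sum of symmetric variables bounded by $\tau^{-6}$, with total variance at most $1$. Under full independence we would have $\E e^{\tau^6Z}\le e$, and hence $\E Z^q\le e(q\tau^{-6})^q$. This moment is the same under $q$-wise independence. So $\Pr(|Z|>\tau^{-7})\le e(q\tau)^q\le\eps^9$.

There are at most $2rTn^2\le\eps^{-8}$ such entries in total. We can therefore fix the $r$ copies so that the following hold for every secant $v$.
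\begin{enumerate}
\item[(a)] In every copy, all entries of $\theta(v)$ and $\theta'(v)$ are at most $\tau^{-7}$ in absolute value.
\item[(b)] In every copy, $L$ preserves within a factor $2$ the norm of $v$, and the norm of $v-v'$ for each secant $v'$.
\item[(c)] The average of $\nrm{Lv}^2$ over the copies is $1\pm\tau^{56}$.
\item[(d)] The average of $\nu(v)$ over the copies is at most $\tau^{11}$.
\end{enumerate}
Here (b) and (c) follow from Gaussian concentration. For (d), apply Hoeffding's inequality to $\min\{\nu(v),2\tau^{-7}\}$, which equals $\nu(v)$ when (a) holds.

\medskip\noindent\emph{Evaluation.}
Fix a pair and a copy, and write $v=v_{xy}$, $H=H_{xy}$ and $W=\omega_{s_0}\otimes Lv$. The term indexed by $(s,A,z)$ in the definition of $R_0$ equals
\begin{equation}
\Lambda\nrm{Lv}^2-\Lambda\nrm{W-\omega_s\otimes z}^2+\phi\big(H,\theta(v)[s,A],\theta'(v)[s,A]\big). \label{eqn:term}
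\end{equation}

First suppose that $s=s_0$ and $Lv\in A$. Up to an error $3B\nu(v)$, the value of $\phi$ in \eqref{eqn:term} is $\phi(H,\ip{\lambda_A,v},\ip{\lambda_A',v})$. We claim that the latter is $e(v)\pm O(\eps)$.
\begin{itemize}
\item If $A$ is unmarked, then the pair is not bad. Lemma~\ref{lem:good} gives $\phi(H,0,0)=H=e(v)\pm O(\eps)$.
\item If $A$ is marked, then (b) gives $\nrm{v-v_A}\le\tau^{17}$. Thus $\ip{\lambda_A,v}=1\pm\tau^{11}$, and $e(v_A)=e(v)\pm\eps$ by \eqref{eqn:E}. Since $B\tau^{11}=\eps$, the value is $\max\{H-2B,e(v)\}\pm O(\eps)$. This maximum is $e(v)$ by Lemma~\ref{lem:good}.
\end{itemize}
Some cube has $Lv$ in its core. Choosing that cube and $z=Lv$ makes the middle term of \eqref{eqn:term} vanish.

Now consider any other $(s,A,z)$. If $s=s_0$ and $Lv\notin A$, then $\nrm{W-\omega_s\otimes z}\ge\tau^{18}$ because $z$ is in the core of $A$. If $s\ne s_0$, then this distance is at least $(\sqrt3/2)\nrm{Lv}\ge\tau^{18}$. By (a), the last two terms of \eqref{eqn:term} therefore sum to at most
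$$
-\Lambda\tau^{36}+3B\tau^{-7}=-\eps\tau^{-20}+3\eps\tau^{-18}\le-B\le e(v).
$$

It follows that this copy of $R_0$ takes the value $\Lambda\nrm{Lv}^2+e(v)\pm(O(\eps)+3B\nu(v))$. Averaging over the copies, subtracting $\Lambda$, and using (c) and (d), we get $R(H,Sv)=e(v)\pm O(\eps)$.
\end{proof}

\section{Lower Bound Proofs}

\paragraph{Encoding Argument}
We prove the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:aspect}, following \cite{LN17,CI25}. We may assume $\eps\le\eps_0$, since otherwise $n$ is bounded in Theorem~\ref{thm:main}.

Let $d=\lfloor n/2\rfloor$ and $\kappa=\lfloor10^{-4}\eps^{-2}\rfloor$. A random $\kappa$-subset of $[d]$ shares more than $\kappa/2$ elements with a fixed one with probability at most $(4\kappa/d)^{\kappa/2}$. A greedy choice therefore gives $N=2^{\Omega(M)}$ such subsets with pairwise intersections of size at most $\kappa/2$. By \eqref{eqn:Mlarge}, $N\ge2n$.

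Form an instance from $0$, the standard basis vectors $e_1,\dots,e_d$, and the normalized indicator vectors of a sequence of $n-d-1$ distinct subsets from this family. There are $2^{\Omega(nM)}$ instances, and all their distances lie in $[1,\sqrt2]$. The distance from $e_j$ to a normalized indicator is $\sqrt2$ if $j$ is outside the subset, and at most $\sqrt2-70\eps$ if $j$ is inside.

Suppose that each instance embeds in an $m$-dimensional space $Y$, with $f(0)=0$. Round the images to an $\eps$-net of the ball of radius $2$ in $Y$. The rounded points determine every distance to within $4\eps$, and hence determine the instance. So $(1+4/\eps)^{mn}\ge2^{\Omega(nM)}$, which gives $m=\Omega(M/\lg(1/\eps))$.

\paragraph{Linear Maps}
We prove Theorem~\ref{thm:linear}. Let $d=\lfloor c_1\eps^{-2}\lg n\rfloor$ for a small constant $c_1$, and suppose that $m=\dim Y\le d/2$. The hypotheses make $n$ large, with $d\le n^{0.9998}\lg n$.

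We first choose $\lfloor n/2\rfloor$ unit vectors $a_j\in\R^d$ such that
\begin{equation}
\forall w\in\R^d,\quad\max_j|\ip{a_j,w}|\ge160\eps\nrm w. \label{eqn:anchors}
\end{equation}
Random vectors will do. For a fixed unit $w$, each has $|\ip{a_j,w}|\ge161\eps$ with probability $\Omega(e^{-O(\eps^2d)})\ge n^{-0.0001}$. A union bound over an $\eps$-net of the sphere then gives \eqref{eqn:anchors}.

Let $X$ consist of $0,e_1,\dots,e_d$, the $a_j$, and enough independent uniform unit vectors to reach $n$ points. There are at least $n/4$ of these random vectors.

Suppose that a linear $f:\R^d\to Y$ satisfies \eqref{eqn:guarantee} on $X$. Rounding each $f(e_i)$ to an $(\eps/\sqrt d)$-net of the ball of radius $2$ gives a linear map $A$ with $\|f(w)-Aw\|_Y\le\eps\nrm w$ for all $w$. This map belongs to a fixed family of size $2^{O(d^2\lg n)}$. All the random vectors then lie in
$$
K_A:=\big\{x\in S^{d-1}:\ \forall j,\ \|A(x-a_j)\|_Y=\nrm{x-a_j}\pm4\eps\big\}.
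$$

We bound the measure of $K_A$ for fixed $A$. Suppose that $x,x'\in K_A$ and $Ax=Ax'$. Their distances to each $a_j$ differ by at most $8\eps$, so $|\ip{a_j,x-x'}|\le16\eps$. By \eqref{eqn:anchors}, $\nrm{x-x'}\le1/10$.

Now let $x$ be a uniform unit vector and condition on $Ax$. Then $x$ is uniform on a sphere in a translate of $\ker A$, and $\dim\ker A\ge d/2$. Except with probability $e^{-\Omega(d)}$, this sphere has radius at least $1/2$. In that case any subset of diameter at most $1/10$ has measure $e^{-\Omega(d)}$ in it. Hence $\Pr(x\in K_A)\le e^{-\Omega(d)}$.

The probability that some $K_A$ contains all the random vectors is therefore at most $2^{O(d^2\lg n)}e^{-\Omega(dn)}<1$. For some choice of $X$, no linear map into $Y$ satisfies \eqref{eqn:guarantee}.

\end{document}
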